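# OPTIMAL TRANSPORTATION BY WINDOWED FAST FOURIER TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FFT-OT method computes an optimal transportation map on a grid of $N$ cells by solving a sequence of constant coefficient elliptic equations. Each step costs $O(N\log N)$ operations, and the method is stated to converge linearly with an unspecified factor $\gamma<1$. We give a windowed version whose steps cost $O(N\log\log N)$ operations and reduce the maximum norm of the residual by the factor $N^{-c}$. The exponent $c>0$ depends only on the dimension and on the Hölder exponents of the densities. The theorem holds for the central difference scheme on all sufficiently fine grids, in every dimension, for a positive $C^\alpha$ source density and a positive $C^{1,\beta}$ target density. It requires neither a step length nor an initial guess. Hence the discrete Monge-Ampère equation can be solved to any accuracy polynomial in $1/N$ with a bounded number of iterations and $O(N\log\log N)$ operations in total. The computed map approximates the Brenier map with the optimal order in the mesh size.

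## 1 INTRODUCTION

Optimal transportation (OT) maps between densities on a cube are used in sampling, mesh generation and volumetric imaging. For the quadratic cost, the map is the gradient of a convex potential (Brenier, 1991) that solves a Monge-Ampère equation. Volumetric grids are large, so it matters how the cost of solving this equation grows with the number $N$ of cells.

Damped Newton methods converge before discretization (Loeper & Rapetti, 2005; Saumier et al., 2015), but every step requires a variable coefficient elliptic solve. The paper *Volumetric Optimal Transportation by Fast Fourier Transform* (Anonymous), cited below as VOT, averages the coefficients over the domain and inverts the resulting operator by the fast Fourier transform (FFT). Its main theorem states that, for a Hölder source $f$, a uniform target and a suitable step length, the computed densities satisfy $\|f-\rho_{n+1}\|^2<C\gamma^n$ for some $\gamma<1$. The dependence of $\gamma$ on $f$ and on the grid is not controlled. Even with $\gamma$ independent of the grid, this would give a cost of $O(N\log^2N)$ for accuracy polynomial in $1/N$.

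We average the coefficients over small windows instead. A screened equation is solved on each window by short FFTs, and the slowly varying part of the residual is removed on a coarse grid. The resulting theorem improves that of VOT in four respects:

(i) The contraction factor is $N^{-c}$. It tends to zero under refinement, and $c$ does not depend on the size or contrast of the densities.

(ii) An iteration costs $O(N\log\log N)$ operations. So does the entire nonlinear solve to polynomial accuracy, which is asymptotically less than one standard FFT of the grid.

(iii) The target may be non-uniform, and there is no parameter to tune.

(iv) Convergence holds in the maximum norm of the second differences, with error bounds against the true Brenier potential.

The result has two limitations: (i) it is asymptotic, with a mesh threshold that depends on the densities, and our scales are chosen for the proof and not for practical grid sizes; (ii) operations are counted in exact arithmetic.

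Our algorithm differs from that of VOT, and Section 4 shows why changes are needed. The global mean cannot give a contraction factor that is uniform in $f$. Moreover, without a normalizing constant, the central difference residual need not tend to zero at all. The closest recent theorem we know, by Zhang & Zhang (2026), gives local convergence with a fixed factor for a Poisson iteration near a smooth solution. Appendix A discusses this and other related work.

## 2 OPTIMAL TRANSPORTATION THEORY

This section fixes the assumptions and recalls the regularity theorem that we use.

**Densities and the Monge-Ampère Equation** Let $d\ge2$, $\Omega=[0,1]^d$ and $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$. Other cubes reduce to $\Omega$ by scaling. A function on $\mathbb T$ is *even* if it is invariant under each reflection $x_i\mapsto-x_i$. We identify functions on $\Omega$ with their even extensions, and write $\langle v\rangle$ for the mean of $v$.

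The source and target are probability measures $\mu=f\,dx$ and $\nu=g\,dy$ on $\Omega$, with

$$\|\log f\|_{C^{\alpha}(\Omega)}+\|\log g\|_{C^{1,\beta}(\Omega)}\le B,\qquad 0<\alpha<1,\quad 0<\beta\le1. \tag{1}$$

Put $\kappa=\alpha\beta$. The setting of VOT is $g\equiv1$, where we may take $\beta=1$. Positive constants $C,c$ depend only on $d,\alpha,\beta,B$, and constants $C_d$ depend only on $d$.

**Theorem 1** (Caffarelli, 1990; 1992; Cordero-Erausquin, 1999). *There is a unique $u\in C^{2,\alpha}(\mathbb T)$ with $\langle u\rangle=0$ such that $\phi=|x|^2/2+u$ is convex and*

$$g(x+\nabla u)\det(I+D^2u)=f. \tag{2}$$

*Moreover, $\|u\|_{C^{2,\alpha}}\le C$ and $cI\le D^2\phi\le CI$.*

For the uniformity of the constants, see Manole et al. (2021, Theorem 5).

**Boundary Condition** By uniqueness, $u$ is even. The component $T_i$ of the diffeomorphism $T=\nabla\phi$ therefore equals $x_i$ when $x_i\in\{0,1\}$, and it increases with $x_i$. Thus $T(\Omega)=\Omega$, and $T$ is the OT map from $\mu$ to $\nu$. Reflection is used in this way in Jhaveri (2019) and in VOT.

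**Linearized Operator** On $\Omega$ set $A=(I+D^2u)^{-1}$ and $b=(\nabla\log g)\circ T$, and define

$$Lv=A:D^2v+b\cdot\nabla v-\langle v\rangle, \tag{3}$$

where $A:A'=\sum A_{ik}A'_{ik}$. Extend $A$ and $b$ to $\mathbb T$ by reflection, as a matrix field and a vector field. Then $L$ commutes with the reflections, and $\|A\|_{C^\alpha(\mathbb T)}+\|b\|_{C^\beta(\Omega)}\le C$. The field $b$ may jump across the faces of $\Omega$. For even $v\in C^2$, however, $b\cdot\nabla v$ is the even extension of a Hölder function on $\Omega$, so it is Hölder on $\mathbb T$.

## 3 COMPUTATIONAL ALGORITHM

We first describe the nonlinear iteration and state the main theorem, and then give the solver used on each window. All proofs are in Appendix B.

### 3.1 WINDOWED ITERATION FOR THE MONGE-AMPÈRE EQUATION

**Tessellation** For an integer $M$, let $h=1/M$, $N=M^d$ and $\Lambda=\log(1/h)$. Let $\mathbb T_h$ be the grid of cell centers $h(\mathbb Z+\frac12)^d$ in $\mathbb T$. Put $\Omega_h=\mathbb T_h\cap\Omega$, and let $X_h$ be the space of even functions on $\mathbb T_h$. Means of grid functions are taken over the grid.

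Write $\partial_i^\pm$ for the forward and backward difference quotients. As in VOT, the gradient $D_h$ and the Hessian $D_h^2$ have the entries

$$D_i=\tfrac12(\partial_i^++\partial_i^-),\qquad D_{ii}=\partial_i^+\partial_i^-,\qquad D_{ik}=D_iD_k\quad(i\ne k).$$

The maximum norm is denoted by $\|\cdot\|$, and

$$|v|_k=\max_{i_1,\dots,i_k}\|\partial^+_{i_1}\cdots\partial^+_{i_k}v\|,\qquad \|v\|_k=\max_{0\le j\le k}|v|_j .$$

The corresponding operator norms are $\|\cdot\|_{j\to k}$. We add a subscript $H$ when the mesh size is $H$.

**Discrete Equation** Suppose $v\in X_h$ and $I+D_h^2v>0$. Along a grid line in direction $i$, the numbers $x_i+h/2+\partial_i^+v$ increase from $0$ at $x_i=-h/2$ to $1$ at $x_i=1-h/2$. Since $x_i+D_iv$ is the average of two consecutive ones, $x+D_hv$ maps $\Omega_h$ into $\Omega$. We may therefore define, on $\Omega_h$,

$$\rho[v]=e^{-\langle v\rangle}\,g(x+D_hv)\det(I+D_h^2v),\qquad F_h(v)=\log\frac{\rho[v]}{f}. \tag{4}$$

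The equation to be solved is $\rho[v]=f$. Central differences do not conserve mass exactly, and the additive constant of $v$ serves to restore the balance.

**Scales and Grid Transfer** We use a window side $\ell$, a screening parameter $\omega$ and a coarse mesh size $H$, given by

$$m=\lfloor M^{1/16}\rfloor,\quad \delta=1/m,\qquad \ell=\delta,\quad \omega=\delta^{-2},\quad H=\delta^4. \tag{5}$$

The coarse grid $\Omega_H$ has at most $N^{1/4}$ points. Let $\chi$ be the centered cubic B-spline. A periodic grid function $v$ defines the $C^2$ function

$$Q_hv(x)=\sum_{y\in h(\mathbb Z+1/2)^d}v(y)\prod_{i=1}^d\chi\Big(\frac{x_i-y_i}{h}\Big),$$

and $Q_H$ is defined in the same way. On $\mathbb T_H$, let $S_k$ be the moving average over centered cubes of $(2k+1)^d$ points.

**Windowed Solve** Divide $\mathbb T$ into half-open cubes $U_j$ of side $\ell$. Let $2U_j$ and $3U_j$ be their concentric dilates. Take translated and rescaled copies $\psi_j$ of a fixed piecewise polynomial $C^2$ cutoff, equal to one on $U_j$ and supported in $2U_j$. Let $R$ be the power of two with $4\ell\le Rh<8\ell$, and let $V_j$ be a box of $R^d$ grid points containing those of $3U_j$.

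Given positive definite matrices $a_j$ and $r\in X_h$, solve

$$(a_j:D_h^2-\omega^2)\,w_j=\mathbf 1_{U_j}\,r \tag{6}$$

on $V_j$ with periodic boundary conditions. Define $Wr\in X_h$ as the average of $\sum_j\psi_jw_j$ over the group of $2^d$ reflections.

**Initial Potential** Let $\mu_H,\nu_H$ be the probability measures on $\Omega_H$ with weights proportional to $f$ and $g$. The algorithm starts from the small dual transportation problem

$$\min\Big\{\int\Phi\,d\mu_H+\int\Psi\,d\nu_H:\ \Phi(x)+\Psi(y)\ge x\cdot y\ \text{ for }x,y\in\Omega_H\Big\}. \tag{7}$$

Its solution is smoothed and refined to a coarse potential $z$. The correction associated with a residual $r$ is then

$$Pr=w-Q_HS_m\zeta,\qquad\text{where}\quad w=Wr,\quad F_H'(z)\,\zeta=(\omega^2Q_hw)|_{\mathbb T_H}. \tag{8}$$

---

**Algorithm 1: Windowed FFT-OT**

**Input:** the densities $f,g$, the resolution $M$ and a tolerance $\varepsilon$.
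**Output:** a potential $|x|^2/2+u_n$ with $\|f-\rho[u_n]\|\le\varepsilon$.

1. Solve Eqn. (7). Let $z'\in X_H$ be $\Phi-|x|^2/2$ minus its mean.
2. Set $z_0=S_k^2z'$, where $k=\lceil e^{-\sqrt\Lambda}/H\rceil$.
3. Perform $\lceil\Lambda\rceil$ steps $z_{i+1}=z_i-F_H'(z_0)^{-1}F_H(z_i)$, and call the result $z$.
4. Set $u_0=Q_Hz$ on $\mathbb T_h$. Let $a_j$ be the mean of $(I+D_h^2u_0)^{-1}$ over $U_j$.
5. Until the tolerance is met, set $u_{n+1}=u_n-PF_h(u_n)$.

Eqn. (6) is solved by Alg. 2. Coarse linear systems are solved by Gaussian elimination.

---

We count real arithmetic operations, comparisons, elementary functions and evaluations of $f,g,\nabla g$ at unit cost.

**Theorem 2 (main).** *Assume (1). There is $h_0=h_0(d,\alpha,\beta,B)>0$ such that, for $h\le h_0$, Alg. 1 is well defined and $I+D_h^2u_n\ge cI$ for all $n$. Put $\rho_n=\rho[u_n]$ and*

$$\gamma=h^{\alpha\beta/20}=N^{-\alpha\beta/(20d)}.$$

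*(i) If the iteration is continued indefinitely, it converges to a solution $u_h$ of $\rho[u_h]=f$. For every $n\ge0$,*

$$\|F_h(u_{n+1})\|\le\gamma\,\|F_h(u_n)\|,\qquad \|f-\rho_n\|+\|u_n-u_h\|_2\le\gamma^{\,n+1}. \tag{9}$$

*(ii) Steps 1–4 cost at most $C_dN$ operations, and each iteration costs at most $C_dN\log\log N$. The errors in (9) are therefore at most $\varepsilon\in(0,1)$ after*

$$C_d\,N\log\log N\,\Big(1+\frac{\log(1/\varepsilon)}{\alpha\beta\log N}\Big) \tag{10}$$

*operations.*

*(iii) The function $u_h$ is the only solution with $\|u_h-u\|_2\le\Lambda^{-2/\beta}$, and*

$$\|u_h-u\|_1\le Ch^\alpha,\qquad \|u_h-u\|_2\le Ch^\alpha\log(1/h). \tag{11}$$

*In particular, $\|x+D_hu_h-T\|\le Ch^\alpha$, and the normalizing factor in (4) is $1+O(h^\alpha)$.*

The bound $B$ affects (i) and (ii) only through the threshold $h_0$.

### 3.2 LOCAL FFT SOLVER FOR CONSTANT COEFFICIENT EQUATIONS

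Solving Eqn. (6) by one FFT per window would cost $O(N\log N)$ in total. We reduce this by splitting the inverse into a short-range part and a low-frequency part.

**Symbol** For a symmetric matrix $a$, the operator $-h^2a:D_h^2$ has the symbol

$$\lambda(\theta)=\sum_{i,k}a_{ik}\sin\theta_i\sin\theta_k+\sum_ia_{ii}(1-\cos\theta_i)^2,\qquad\theta\in[-\pi,\pi]^d. \tag{12}$$

This uses the identity $2-2\cos\theta_i=\sin^2\theta_i+(1-\cos\theta_i)^2$. The same identity shows that $\lambda(\theta)/\sum_i(2-2\cos\theta_i)$ lies between the extreme eigenvalues of $a$.

**Splitting** Let $s$ be the power of two in $[\Lambda,2\Lambda)$, and put

$$t=s^4,\qquad\lambda_*=1+4d\operatorname{tr}a,\qquad J=I+\lambda_*^{-1}h^2(a:D_h^2-\omega^2).$$

The symbol of $J$ is $\hat J=1-(\lambda+\omega^2h^2)/\lambda_*$. The solution of $(a:D_h^2-\omega^2)w=r$ is $w=-h^2\lambda_*^{-1}Gr$, where

$$G=(I-J)^{-1}=\sum_{k=0}^{2t-1}J^k+J^tGJ^t. \tag{13}$$

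In the last term we replace $G$ by a subsampled operator $G_s$. It restricts its argument to every $s$-th point in each direction. On that subgrid it applies the Fourier multiplier $1/(1-\hat J(\theta))$, with frequencies represented in $[-\pi/s,\pi/s)^d$. It then extends the result by zero and multiplies it by $s^d$.

---

**Algorithm 2: Local FFT Solver**

**Input:** a matrix $a$ and a function $r$ on a periodic box of $R^d$ points.
**Output:** an approximation $\tilde w$ of $w$.

1. Compute $r_1=\sum_{k<2t}J^kr$ and $r_2=J^tr$ by FFTs on overlapping blocks of side $8t$.
2. Compute $r_3=G_sr_2$ by FFT on the subgrid.
3. Compute $r_4=J^tr_3$ as in Step 1.
4. Return $\tilde w=-h^2\lambda_*^{-1}\operatorname{Re}(r_1+r_4)$.

---

**Lemma 3.** *Suppose $cI\le a\le CI$, the scales are given by (5), and $h$ is small. Then Alg. 2 is linear in $r$, costs at most $C_dR^d\log\log N$ operations, and satisfies $\|\tilde w-w\|\le h^3\|r\|$.*

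## 4 RUNNING TIME AND CONVERGENCE ANALYSIS

The comparisons in this section are analytical. We report no numerical experiments.

**Running Time** For $\varepsilon=N^{-K}$, Alg. 1 needs at most $20dK/(\alpha\beta)$ iterations and $O(N\log\log N)$ operations. A fixed contraction factor guarantees this accuracy after order $\log N$ iterations. That gives $O(N\log^2N)$ operations with a global FFT in each step, and $O(N\log N)$ even with an ideal multigrid cycle.

**Accuracy** The order $h^\alpha$ for the map cannot be improved using the values of $f$ on $\Omega_h$. Take $g=1$ and

$$f=1+\tfrac12h^\alpha\cos(\pi x_1)\cos^2(\pi x_1/h).$$

This density satisfies (1) uniformly in $h$ and equals $1$ on the grid. Its map has $T_1=\int_0^{x_1}f$, which differs from the identity by $(\frac1{4\pi}+o(1))h^\alpha$ near $x_1=\frac12$.

**The Global Mean** With central differences, the iteration of VOT is

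$$v\mapsto v+\tau^{-1}(\bar A_v:D_h^2)^{-1}\big(f-\det(I+D_h^2v)\big). \tag{14}$$

Here $\bar A_v$ is the mean adjugate of $I+D_h^2v$, weighted by its determinant, and the inverse discards frequencies at which the symbol vanishes.

**Proposition 4.** *(a) Let $f=1+\frac12\cos\pi x_1\cos\pi x_2$ and $M\ge2$. For every $\tau$, the residuals of (14), started at $v=0$, are bounded away from zero.*

*(b) Let $f=1+\vartheta\cos\pi x_1$ with $0<\vartheta<1$. Then $\det(I+D_h^2v)=f$ has a solution $v^*(x_1)$. On even functions of mean zero, the derivative of (14) at $v^*$ has spectral radius at least $\vartheta-o(1)$ as $h\to0$, uniformly in $\tau>0$.*

By (a), the estimate of VOT cannot hold literally for the central difference scheme, and some normalization such as (4) is needed. By (b), the local contraction factor of the global mean can be arbitrarily close to one on fine grids, whatever the step length.

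## 5 CONCLUSION

Local means of the linearized Monge-Ampère operator, combined with a coarse correction, turn a fixed convergence factor into a negative power of the number of cells. On fine grids, the discrete OT problem is then solved to polynomial accuracy in $O(N\log\log N)$ operations, with a leading constant that depends on the densities only through their Hölder exponents. We leave open the choice of scales for practical resolutions and the treatment of discontinuous densities.

## REFERENCES

Anonymous. Volumetric optimal transportation by fast Fourier transform. Manuscript under double-blind review.

S. Armstrong, A. Hannukainen, T. Kuusi, and J.-C. Mourrat. An iterative method for elliptic problems with rapidly oscillating coefficients. *ESAIM: M2AN*, 55, 2021.

G. Awanou. On standard finite difference discretizations of the elliptic Monge-Ampère equation. arXiv:1311.2812, 2013.

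J.-D. Benamou, B. D. Froese, and A. M. Oberman. Numerical solution of the optimal transportation problem using the Monge-Ampère equation. *J. Comput. Phys.*, 260, 2014.

R. J. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge-Ampère equations. *Numer. Math.*, 145, 2020.

S. K. Bhowmik and C. C. Stolk. Preconditioners based on windowed Fourier frames applied to elliptic partial differential equations. arXiv:1009.1925, 2010.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge-Ampère equation. *Ann. of Math.*, 131, 1990.

L. A. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5, 1992.

D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 329, 1999.

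P. P. Ewald. Die Berechnung optischer und elektrostatischer Gitterpotentiale. *Ann. Phys.*, 369, 1921.

L. Ganedi and H. Kouhkouh. Dual-ascent dynamics for optimal transport: continuum limits and convergence rates. arXiv:2612.18090, 2026.

N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.*, 54, 2011.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, 1985.

M. Jacobs and F. Léger. A fast approach to optimal transport: the back-and-forth method. *Numer. Math.*, 146, 2020.

Y. Jhaveri. On the (in)stability of the identity map in optimal transportation. *Calc. Var. PDE*, 58, 2019.

R. N. Köhle, K. T. W. Menting, K. Mitra, and J. H. M. ten Thije Boonkkamp. Robust and fast iterative method for the elliptic Monge-Ampère equation. arXiv:2509.00794, 2025.

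N. Lei and X. Gu. FFT-OT: a fast algorithm for optimal transportation. In *ICCV*, 2021.

W. Li and R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.*, 41, 2021.

J. Liu, B. D. Froese, A. M. Oberman, and M. Xiao. A multigrid scheme for 3D Monge-Ampère equations. arXiv:1411.7018, 2014.

G. Loeper and F. Rapetti. Numerical solution of the Monge-Ampère equation by a Newton's algorithm. *C. R. Acad. Sci. Paris*, 340, 2005.

T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. arXiv:2107.12364, 2021.

J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 41, 1993.

A. Peruso. Fully discrete least-squares splitting scheme for the Monge-Ampère equation: finite element analysis and convergence. arXiv:2607.15024, 2026.

A. Peruso and M. Sorella. Convergence of a least-squares splitting method for the Monge-Ampère equation. arXiv:2602.02118, 2026.

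L.-P. Saumier, M. Agueh, and B. Khouider. An efficient numerical algorithm for the $L^2$ optimal transport problem with periodic densities. *IMA J. Appl. Math.*, 80, 2015. Preprint arXiv:1009.6039.

J. Strain. Fast spectrally-accurate solution of variable-coefficient elliptic problems. *Proc. Amer. Math. Soc.*, 122, 1994.

P. N. Swarztrauber. The methods of cyclic reduction, Fourier analysis and the FACR algorithm for the discrete solution of Poisson's equation on a rectangle. *SIAM Rev.*, 19, 1977.

V. Thomée. Discrete interior Schauder estimates for elliptic difference operators. *SIAM J. Numer. Anal.*, 5, 1968.

A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

H. Zhang and Y. Zhang. Flux-matched Poisson iteration for generated Jacobian equations: local convergence and spectral Galerkin approximation. arXiv:2611.06153, 2026.

## A RELATED WORK

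One group of methods works with the Kantorovich problem. Berman (2020) shows that Sinkhorn's algorithm with FFT approximates smooth periodic potentials in $N^{1+1/d}$ operations, up to logarithms. Jacobs & Léger (2020) observe linear convergence for their back-and-forth method, whose steps cost $O(N\log N)$. Ganedi & Kouhkouh (2026) prove logarithmic and algebraic rates for a regularized dual ascent in the continuum, under much weaker assumptions on the densities than ours.

A second group applies Newton's method or multigrid to the Monge-Ampère equation. Extending Loeper & Rapetti (2005), Saumier et al. (2015) prove global convergence before discretization for $f\in C^{2,\alpha}$ and $g\in C^{3,\alpha}$. Their factor is $1-1/(2\tau)$, where $\tau$ depends on the densities. Their implementation uses the averaged coefficient FFT preconditioner of Strain (1994). Liu et al. (2014) report mesh-independent convergence and linear running time for a multigrid solver in experiments.

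A third group solves a constant coefficient equation in each step. It includes Lei & Gu (2021), VOT and Köhle et al. (2025). Local convergence theorems are proved by Awanou (2013) for standard difference schemes, and by Peruso & Sorella (2026) and Peruso (2026) for least-squares splitting in the plane. Zhang & Zhang (2026) treat the more general class of generated Jacobian equations on smooth domains. They assume $C^{1,1}$ densities and a smooth solution, and obtain a fixed factor that is uniform in the Galerkin degree on possibly shrinking neighborhoods.

Our construction borrows several ideas.

- Local solves with a coarse correction are the basis of two-level Schwarz methods (Toselli & Widlund, 2005). Windowed Fourier preconditioners appear in Bhowmik & Stolk (2010).
- Armstrong et al. (2021) combine a screened solve with a large-scale correction in homogenization.
- Contraction factors that vanish with the mesh size are classical for equations of the second kind (Hackbusch, 1985).
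- Eqn. (13) is a discrete form of the splitting of Ewald (1921). An $O(N\log\log N)$ count for Poisson's equation on a rectangle is due to Swarztrauber (1977).
- Using the mean of the potential to enforce compatibility follows Benamou et al. (2014).
- Lemma 8 belongs to discrete Schauder theory (Thomée, 1968). The first step of Lemma 11 is the stability argument of Gigli (2011) and Li & Nochetto (2021).

The new result is Theorem 2. We know of no earlier proof of a factor $N^{-c}$ at this cost per step, or of an $O(N\log\log N)$ bound for arbitrary polynomial accuracy, for a discrete Monge-Ampère equation.

## B APPENDIX THEORY

Throughout, $h$ is smaller than a threshold depending on $d,\alpha,\beta,B$. The results of Section B.2 and Lemma 10 hold for every sufficiently small mesh size. We also apply them on the coarse grid, where $h^{1/4}\le H\le16h^{1/4}$ and $\log(1/H)$ is comparable to $\Lambda$.

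### B.1 EXISTENCE FOR THE LINEARIZED EQUATION

**Lemma 5.** *For each even $q\in C^\kappa(\mathbb T)$ there is a unique even $v\in C^{2,\kappa}(\mathbb T)$ with $Lv=q$. It satisfies*

$$\|v\|_{C^1}\le C\|q\|,\qquad\|v\|_{C^{2,\kappa}}\le C\|q\|_{C^\kappa}.$$

*Proof.* Suppose $Lv=q$. Evaluating the equation at a maximum and at a minimum of $v$ gives $|\langle v\rangle|\le\|q\|$. Hence $|A:D^2v+b\cdot\nabla v|\le2\|q\|$.

Apply the inhomogeneous Harnack inequality (Gilbarg & Trudinger, 2001, Theorems 9.20 and 9.22) to $v-\min v$ on a ball containing a period cell. It gives $\operatorname{osc}v\le C\|q\|$, and so $\|v\|\le C\|q\|$. The interior $W^{2,p}$ estimate (ibid., Theorem 9.11) with $p=d/(1-\kappa)$ then gives $\|v\|_{C^{1,\kappa}}\le C\|q\|$. Since $v$ is even, $\|b\cdot\nabla v\|_{C^\kappa(\mathbb T)}\le C\|q\|$. The interior Schauder estimate (ibid., Theorem 6.2) for $A:D^2$ gives the second bound.

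These estimates hold uniformly for the coefficients $(1-t)I+tA$ and $tb$, where $0\le t\le1$. At $t=0$ the operator is $\Delta-\langle\cdot\rangle$, which is invertible between the even Hölder spaces. The method of continuity completes the proof. □

### B.2 SOLVABILITY OF THE DISCRETE LINEARIZED EQUATION

**Consistency** Define $L_hv=A:D_h^2v+b\cdot D_hv-\langle v\rangle$. This operator commutes with the reflections. A difference quotient of order at most two of a $C^2$ function is an average of the corresponding derivative over points within distance $C_dh$. Consequently,

$$\|F_h(u)\|\le Ch^\alpha,\qquad \|L_hv-Lv\|\le Ch^\kappa\|v\|_{C^{2,\kappa}}. \tag{15}$$

If $v\in X_h$ and $\|v-u\|_2\le c$, then $I+D_h^2v\ge cI$, and on $\Omega_h$

$$F_h'(v)w=(I+D_h^2v)^{-1}:D_h^2w+(\nabla\log g)(x+D_hv)\cdot D_hw-\langle w\rangle .$$

Both $x+D_hv$ and $T(x)$ lie in $\Omega$, where $\nabla\log g$ is $\beta$-Hölder. Therefore

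$$\|F_h'(v)-L_h\|_{2\to0}\le C\big(\|v-u\|_2+h^\alpha\big)^\beta. \tag{16}$$

**Transfer Operators** The derivative of a B-spline is a difference of two B-splines of the next lower degree. The integer translates of each B-spline are nonnegative and sum to one. Summation by parts gives the following property.

**(Q)** *For $h\le H$, each derivative of $Q_Hv$ of order at most two at $x$ is a convex combination of the values of the corresponding forward $H$-difference of $v$ at points within $C_dH$ of $x$. The same holds for the forward and central $h$-differences of $Q_Hv$ of order at most two.*

The operators $Q_H$ and $S_k$ preserve evenness and the mean. The average $S_k$ commutes with differences, and a telescoping sum gives

$$|S_kv|_{j+1,H}\le(kH)^{-1}|v|_{j,H}. \tag{17}$$

**Lemma 6.** *Let $cI\le a\le CI$ and $1\le\omega\le1/h$. If $(a:D_h^2-\omega^2)w=r$ on a periodic box, then*

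$$\omega^2\|w\|+\omega|w|_1+\Lambda^{-1}|w|_2\le C\|r\|. \tag{18}$$

*Proof.* Let $p(\theta)$ be a product of $k\le2$ factors of the form $e^{\mathrm i\theta_j}-1$. For $t\ge0$, put $\sigma=\sqrt{1+t}$, and let $K_t:\mathbb Z^d\to\mathbb C$ be the convolution kernel with symbol $pe^{-t\lambda}$.

By (12), we have $\lambda\ge c|\theta|^2$ and $|\nabla\lambda|\le C|\theta|$ on $[-\pi,\pi]^d$, and the higher derivatives of $\lambda$ are bounded. For multi-indices $|\iota|\le d$ it follows that

$$|\partial^\iota p|\le C\sigma^{|\iota|-k}(1+\sigma|\theta|)^k,\qquad |\partial^\iota(t\lambda)|\le C\sigma^{|\iota|}(1+\sigma|\theta|)\quad(\iota\ne0).$$

The product and chain rules give $|\partial^\iota(pe^{-t\lambda})|\le C\sigma^{|\iota|-k}e^{-c\sigma^2|\theta|^2}$. By Parseval's identity,

$$\sum_{y\in\mathbb Z^d}(1+|y|/\sigma)^{2d}|K_t(y)|^2\le C\sigma^{-2k-d}.$$

Since $\sum_y(1+|y|/\sigma)^{-2d}\le C\sigma^d$, the Cauchy-Schwarz inequality gives $\sum_y|K_t(y)|\le C\sigma^{-k}$.

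The map $r\mapsto w$ has the symbol $-h^2\int_0^\infty e^{-t(\lambda+\omega^2h^2)}dt$. Hence

$$|w|_k\le Ch^{2-k}\|r\|\int_0^\infty e^{-t\omega^2h^2}(1+t)^{-k/2}\,dt .$$

For $k=0,1,2$, the right side is at most $C\|r\|$ times $\omega^{-2}$, $\omega^{-1}$ and $\Lambda$, respectively. □

The next lemma allows general scales, because we use it with two different choices.

**Lemma 7.** *Let $1/\ell$ be an integer, $8h\le\ell\le1/8$ and $1/\ell\le\omega\le1/h$. Suppose $cI\le a_j\le CI$ and $|a_j-A|\le\eta$ on $3U_j$. Then, for $r\in X_h$, the function $w=Wr$ satisfies (18) and*

$$\|L_hw-\omega^2w-r\|\le C\Big(\eta\Lambda+\frac1{\omega\ell}\Big)\|r\|. \tag{19}$$

*Both conclusions remain true if each $w_j$ is computed with an error of at most $h^3\|r\|$.*

*Proof.* Lemma 6 applies to each $w_j$, and $|\psi_j|_k\le C\ell^{-k}$ for $k\le2$. Since $\omega\ell\ge1$, the discrete product rule shows that $\psi_jw_j$ also satisfies the bound (18). As $\psi_j=1$ on $U_j$, the same rule gives

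$$\big\|(a_j:D_h^2-\omega^2)(\psi_jw_j)-\mathbf 1_{U_j}r\big\|\le C\big(\ell^{-1}|w_j|_1+\ell^{-2}\|w_j\|\big)\le\frac{C\|r\|}{\omega\ell}.$$

Replacing $a_j$ by $A$ adds at most $C\eta\Lambda\|r\|$. All these functions are supported in $3U_j$, and each point belongs to at most $C_d$ such cubes. We may therefore sum over $j$.

By (18), the drift and mean terms of $L_h$ contribute at most $C\|r\|/\omega$. Averaging over the reflections preserves the bounds, because $r$ is even and $L_h$ commutes with them.

Finally, errors of size $h^3\|r\|$ in the $w_j$ change $\omega^{2-k}|w|_k$ by at most $Ch\|r\|$ for $k\le2$. This is harmless since $h\le1/(\omega\ell)$. □

In the setting of Lemma 7, put $q=\omega^2Q_hw$. Property (Q) and (18) give

$$\|q\|\le C\|r\|,\qquad\|\nabla q\|\le C\omega\|r\|,\qquad \max_{\mathbb T_h}|q-\omega^2w|\le C\omega h\|r\|. \tag{20}$$

Thus the part of the residual left by $W$ varies only on the scale $1/\omega$.

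**Lemma 8.** *The operator $L_h$ is invertible on $X_h$, and*

$$\|L_h^{-1}\|_{0\to1}\le C,\qquad\|L_h^{-1}\|_{0\to2}\le C\Lambda. \tag{21}$$

*Proof.* In this proof only, take $1/\ell=\lceil(K\Lambda)^{1/\kappa}\rceil$ and $\omega=K/\ell$, with $K\ge1$ to be chosen. Let $a_j$ be the value of $A$ at the center of $U_j$, so that we may take $\eta=C\ell^\kappa$. Solve (6) exactly.

Given $r\in X_h$, define $w$ and $q$ as above, and let $v=L^{-1}q$. By (20), $\|q\|_{C^\kappa}\le C\omega^\kappa\|r\|$. Lemma 5 gives

$$\|v\|_{C^1}\le C\|r\|,\qquad\|v\|_{C^{2,\kappa}}\le C\omega^\kappa\|r\|.$$

Define the linear map $P_0r=w-v|_{\mathbb T_h}$. Then

$$L_hP_0r-r=(L_hw-\omega^2w-r)+(\omega^2w-q)+(Lv-L_hv).$$

By (19), (20) and (15), the norm of this expression is at most $C(K^{-1}+(\omega h)^\kappa)\|r\|$, with $C$ independent of $K$.

Fix $K$ large and then take $h$ small, so that $\|L_hP_0-I\|_{0\to0}\le\frac12$. Then $P_0(L_hP_0)^{-1}$ is a right inverse of $L_h$, and it is the inverse because $X_h$ has finite dimension. Since $\omega^\kappa\le C\Lambda$ for this $K$, we have $\|P_0\|_{0\to1}\le C$ and $\|P_0\|_{0\to2}\le C\Lambda$. This proves (21). □

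Let $\mathcal U_h=\{v\in X_h:\|v-u\|_2\le(\log(1/h))^{-2/\beta}\}$.

**Corollary 9.** *For $v\in\mathcal U_h$, the operator $F_h'(v)$ is invertible, and its inverse satisfies the bounds (21). For $v,v'\in\mathcal U_h$,*

$$\|v-v'\|_1+\Lambda^{-1}\|v-v'\|_2\le C\|F_h(v)-F_h(v')\|. \tag{22}$$

*Proof.* Let $\tilde L$ be the average of $F_h'$ over the segment from $v'$ to $v$. By (16), $\|\tilde L-L_h\|_{2\to0}\le C\Lambda^{-2}$. Thus $(\tilde L-L_h)L_h^{-1}$ has norm at most $\frac12$, and

$$\tilde L^{-1}=L_h^{-1}\big(I+(\tilde L-L_h)L_h^{-1}\big)^{-1}$$

satisfies (21). Taking $v'=v$ gives the first claim. The identity $F_h(v)-F_h(v')=\tilde L(v-v')$ gives the second. □

### B.3 CONVERGENCE RATE

We first reduce the nonlinear estimate to finding a good starting point and an approximate inverse of $L_h$.

**Lemma 10.** *There is a constant $C_*$, depending only on $d,\alpha,\beta,B$, with the following property. Let $v_0\in X_h$ satisfy $\|v_0-u\|_2\le\epsilon$, where $\epsilon\ge h^\alpha$. Let $P$ be a linear operator on $X_h$ with $\|P\|_{0\to2}\le p$, where $p\ge1$. Suppose*

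$$\gamma_0:=\|I-L_hP\|_{0\to0}+C_*\,p\,(p\epsilon)^\beta\le\tfrac12.$$

*Then the iteration $v_{n+1}=v_n-PF_h(v_n)$ is well defined, and*

$$\|F_h(v_0)\|\le C\epsilon,\qquad\|F_h(v_{n+1})\|\le\gamma_0\|F_h(v_n)\|,\qquad\|v_n-u\|_2\le Cp\epsilon.$$

*Proof.* The hypothesis forces $(p\epsilon)^\beta\le1/(2C_*)$, so $p\epsilon$ is as small as we wish when $C_*$ is large. By (15) and (16), $\|F_h(v_0)\|\le C_1\epsilon$, with $C_1$ independent of $C_*$. Let $\mathcal B$ be the ball $\|v-u\|_2\le(1+2C_1)p\epsilon$ in $X_h$. For large $C_*$, Eqn. (16) applies on $\mathcal B$ and gives $\|F_h'-L_h\|_{2\to0}\le C_*(p\epsilon)^\beta$ there.

Suppose $v_0,\dots,v_n\in\mathcal B$ and the residual has contracted at each of the first $n$ steps. Then

$$\|v_{n+1}-u\|_2\le\epsilon+p\sum_{i\le n}\|F_h(v_i)\|\le\epsilon+2C_1p\epsilon,$$

so $v_{n+1}\in\mathcal B$. If $\tilde L$ is the average of $F_h'$ between $v_n$ and $v_{n+1}$, then

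$$F_h(v_{n+1})=\big[(I-L_hP)+(L_h-\tilde L)P\big]F_h(v_n).$$

The operator in brackets has norm at most $\gamma_0$, which closes the induction. □

For the rest of this subsection the scales are those of (5).

**Lemma 11.** *Steps 1–4 of Alg. 1 are well defined, and*

$$\|z-u\|_{2,H}+\|u_0-u\|_2\le CH^\alpha\Lambda. \tag{23}$$

*Proof. The plan.* Let $\phi^*$ be the Legendre transform of $\phi$, and put $E(x,y)=\phi(x)+\phi^*(y)-x\cdot y$. By Theorem 1, $E$ is $C$-Lipschitz on $\Omega\times\Omega$, vanishes on the graph of $T$, and satisfies $E(x,y)\ge c|y-T(x)|^2$.

The measures $\mu_H,\nu_H$ are within $CH^\alpha$ of $\mu,\nu$ in the Wasserstein distance $W_1$. Indeed, moving the mass of each cell to its center costs $CH$, and the resulting weights differ from ours by $CH^\alpha$ in total variation. Gluing the corresponding couplings to $(\mathrm{id},T)_\#\mu$ gives a coupling of $\mu_H$ and $\nu_H$ under which $E$ has integral at most $CH^\alpha$.

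An optimal plan $\Gamma$ between $\mu_H$ and $\nu_H$ minimizes the integral of $E$. Therefore $\int|y-T(x)|^2d\Gamma\le CH^\alpha$.

For each $x\in\Omega_H$, choose $y_x$ closest to $T(x)$ among the points with $\Gamma(x,y_x)>0$, and put $e(x)=|y_x-T(x)|$. Since $\mu_H(x)\ge cH^d$,

$$H^d\sum_{x\in\Omega_H}e(x)^2\le CH^\alpha,\qquad e\le\sqrt d .$$

*The potential.* Complementary slackness gives $\Phi(x')\ge\Phi(x)+(x'-x)\cdot y_x$ for all $x,x'\in\Omega_H$. Apply this in both directions to neighboring points. Since $T$ is Lipschitz,

$$H^{-1}\big|(\Phi-\phi)(x')-(\Phi-\phi)(x)\big|\le e(x)+e(x')+CH.$$

The multilinear interpolant $\xi$ of $\Phi-\phi$ on $[H/2,1-H/2]^d$ therefore satisfies $\int|\nabla\xi|^{d+1}\le CH^\alpha$. Morrey's inequality gives $\operatorname{osc}\xi\le CH^{\alpha/(d+1)}$. The grid mean of $u$ is $O(H)$, so

$$\|z'-u\|\le CH^{\alpha/(d+1)}.$$

*Smoothing.* In Step 2, $kH$ lies between $e^{-\sqrt\Lambda}$ and $2e^{-\sqrt\Lambda}$. Write $z_0-u=S_k^2(z'-u)+(S_k^2u-u)$. By (17) and the $C^{2,\alpha}$ bound on $u$,

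$$\|z_0-u\|_{2,H}\le Ce^{2\sqrt\Lambda}H^{\alpha/(d+1)}+Ce^{-\alpha\sqrt\Lambda}\le Ce^{-\alpha\sqrt\Lambda}=:\epsilon.$$

*Refinement.* As $h\to0$, this $\epsilon$ exceeds $H^\alpha$ and is smaller than every power of $1/\Lambda$. By Corollary 9, $P_H=F_H'(z_0)^{-1}$ exists and $\|P_H\|_{0\to2}\le C\Lambda$. By (16),

$$\|I-L_HP_H\|_{0\to0}=\|(F_H'(z_0)-L_H)P_H\|_{0\to0}\le C\Lambda\epsilon^\beta.$$

Lemma 10 thus applies on the coarse grid. It shows that $z\in\mathcal U_H$ and $\|F_H(z)\|\le2^{-\Lambda}\le H$. Eqns. (22) and (15) now give $\|z-u\|_{2,H}\le CH^\alpha\Lambda$. Finally, (Q) gives $\|Q_Hz-u\|_2\le\|z-u\|_{2,H}+CH^\alpha$. □

**Lemma 12.** *The operator $P$ of Eqn. (8), computed with Alg. 2, satisfies*

$$\|P\|_{0\to2}\le C\Lambda,\qquad\|I-L_hP\|_{0\to0}\le C\delta^\kappa\Lambda.$$

*Proof.* Let $\|r\|=1$, and write $w=Wr$, $q=\omega^2Q_hw$ and $v=Q_HS_m\zeta$, so that $Pr=w-v$.

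By (23), on $3U_j$ we have $|a_j-A|\le C(\delta^\alpha+H^\alpha\Lambda)\le C\delta^\alpha$. Since $\omega\ell=1/\delta$, Lemmas 3 and 7 give

$$\|w\|_2\le C\Lambda,\qquad\|L_hw-\omega^2w-r\|\le C\delta^\alpha\Lambda. \tag{24}$$

Corollary 9, together with (20), (16) and (23), gives

$$\|\zeta\|_{2,H}\le C\Lambda,\qquad\max_{\mathbb T_H}|L_H\zeta-q|\le C(H^\alpha\Lambda)^\beta\Lambda\le C\delta^\kappa\Lambda. \tag{25}$$

By (Q), $\|v\|_2\le C\Lambda$. This proves the first claim.

For the second, fix $x\in\Omega_h$ and a nearest point $y\in\Omega_H$. Let $y'$ range over the cube on which $S_m$ averages at $y$. Since $mH=\delta^3$, we have $|y'-x|\le C\delta^3$. We compare the three terms of $L_hv(x)$ with those of $S_mL_H\zeta(y)$.

*Second order term.* By (17), $|S_m\zeta|_{3,H}\le C\delta^{-3}\Lambda$. The $(i,k)$ entries of $D_h^2v(x)$ and of $D_H^2S_m\zeta(y)$ are both convex combinations of values of $\partial_i^+\partial_k^+S_m\zeta$ within $C_dH$ of $x$. They therefore differ by at most $CH\delta^{-3}\Lambda=C\delta\Lambda$. Also, $|A(x)-A(y')|\le C\delta^{3\alpha}$. Thus

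$$\big|A(x):D_h^2v(x)-S_m(A:D_H^2\zeta)(y)\big|\le C\delta^\alpha\Lambda.$$

*First order term.* The function $b\cdot D_H\zeta$ is even. Its value at $y'$ is therefore its value at the reflected point $y''\in\Omega_H$, and $|y''-x|\le|y'-x|$. We have $|b(x)-b(y'')|\le C\delta^{3\beta}$, and (Q) gives $|D_hv(x)-D_H\zeta(y'')|\le C\delta^3\Lambda$. Thus

$$\big|b(x)\cdot D_hv(x)-S_m(b\cdot D_H\zeta)(y)\big|\le C\delta^{3\beta}\Lambda.$$

*Mean term.* The integral mean of $v$ is $\langle\zeta\rangle$. Its mean over $\mathbb T_h$ differs from this by at most $Ch\Lambda$.

Together these give $|L_hv(x)-S_mL_H\zeta(y)|\le C\delta^\kappa\Lambda$. By (20),

$$|S_mq(y)-\omega^2w(x)|\le C\omega\delta^3=C\delta .$$

With (25), we obtain $\|L_hv-\omega^2w\|\le C\delta^\kappa\Lambda$. Combining this with (24) proves the second claim. □

*Proof of Theorem 2.* (i) Apply Lemma 10 with $v_0=u_0$, $\epsilon=CH^\alpha\Lambda$ and $p=C\Lambda$, as Lemmas 11 and 12 allow. Since $\delta\le2h^{1/16}$, for small $h$ we have

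$$\gamma_0\le C\delta^\kappa\Lambda+C\Lambda(\delta^{4\alpha}\Lambda^2)^\beta\le Ch^{\kappa/16}\Lambda^3\le h^{\kappa/20}=\gamma\le\tfrac12 .$$

This proves the first inequality in (9). It also shows that $\|u_n-u\|_2\le CH^\alpha\Lambda^2$. Hence all iterates lie in $\mathcal U_h$ and satisfy $I+D_h^2u_n\ge cI$.

The increments satisfy $\|u_{n+1}-u_n\|_2\le p\|F_h(u_n)\|\le CH^\alpha\Lambda^2\gamma^n$. So the iterates converge to some $u_h\in\mathcal U_h$ with $F_h(u_h)=0$. Since $\rho_n=fe^{F_h(u_n)}$,

$$\|f-\rho_n\|+\|u_n-u_h\|_2\le Ch^{\alpha/4}\Lambda^2\gamma^n\le\gamma^{n+1}.$$

(ii) Let $N_H=H^{-d}\le N^{1/4}$. The strongly polynomial algorithm of Orlin (1993) finds optimal primal and dual solutions of an $N_H\times N_H$ transportation problem in $O(N_H^3\log N_H)$ operations. A coarse elimination or moving average costs at most $C_dN_H^3$. Steps 1–3 thus cost at most $C_dN^{3/4}\log N\le C_dN$.

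Spline evaluation, the means $a_j$, the residual, the cutoffs and the reflections each cost at most $C_dN$. The boxes $V_j$ contain $(2/\ell)^dR^d\le16^dN$ points in total, so Lemma 3 bounds the cost of all window solves by $C_dN\log\log N$. Finally, $\gamma^{n+1}\le\varepsilon$ as soon as $n+1\ge20d\log(1/\varepsilon)/(\kappa\log N)$. This gives (10).

(iii) Uniqueness in $\mathcal U_h$ follows from (22). Taking $v=u_h$ and $v'=u$ in (22), and using (15), gives (11). □

### B.4 THE WINDOW SOLVER USING FFT

*Proof of Lemma 3.* For small $h$ we have $h^{-1/2}\le R\le1/h$. The powers of two $s$ and $8t$ therefore divide $R$. Linearity is clear.

*Accuracy.* By (12), $c|\theta|^2\le\lambda\le4d\operatorname{tr}a$. Since $h\le\omega h\le1$,

$$0\le\hat J(\theta)\le e^{-c|\theta|^2},\qquad1-\hat J(\theta)\ge ch^2.$$

Equip the box and the subgrid with their mean square norms. Restriction has norm at most $s^{d/2}$, and so does extension by zero multiplied by $s^d$. Hence $G-G_s$ has norm at most $Cs^dh^{-2}$.

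Let $\Pi$ be the orthogonal projection onto the frequencies in $\Theta=[-\pi/s,\pi/s)^d$. For a Fourier mode $e_\theta$ of the box with $\theta\in\Theta$,

$$G_se_\theta=\frac1{1-\hat J(\theta)}\sum_{\theta'\equiv\theta\ (\mathrm{mod}\ 2\pi/s)}e_{\theta'}.$$

Only the term $\theta'=\theta$ lies in $\Theta$, so $\Pi(G-G_s)\Pi=0$. Consequently,

$$J^t(G-G_s)J^t=J^t(I-\Pi)(G-G_s)J^t+J^t\Pi(G-G_s)(I-\Pi)J^t.$$

The operator $J^t(I-\Pi)=(I-\Pi)J^t$ has norm at most $e^{-ct/s^2}\le e^{-c\Lambda^2}$. Passing to the maximum norm loses at most a factor $R^{d/2}$. By (13),

$$\|\tilde w-w\|\le CR^{d/2}s^de^{-c\Lambda^2}\|r\|\le h^3\|r\|$$

for small $h$.

*Cost.* The operators $J^t$ and $\sum_{k<2t}J^k$ are convolutions whose kernels are supported in $(-2t,2t)^d$, in grid units. Divide the box into blocks of side $4t$, and enlarge each by a margin of $2t$ points. Applying either polynomial periodically on the enlarged block gives the exact values on the original block.

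This takes FFTs of side $8t$, together with the symbols

$$\hat J^{\,t}\qquad\text{and}\qquad\sum_{k<2t}\hat J^{\,k}=\prod_{i=0}^{\log_2t}\big(1+\hat J^{\,2^i}\big).$$

Each value of these symbols takes $C_d\log t$ operations. Steps 1 and 3 therefore cost at most $C_dR^d\log t\le C_dR^d\log\log N$. Step 2 costs at most $C_d(R^d+(R/s)^d\log R)\le C_dR^d$, because $\log R\le s$. □

### B.5 THE ITERATION WITH A GLOBAL MEAN

*Proof of Proposition 4.* (a) The iterates depend only on $x_1,x_2$. It suffices to show that, on the given grid, $f$ is not a limit of determinants $\det(I+D_h^2v)$ with $v=v(x_1,x_2)$ periodic.

Write $v=v_1(x_1)+v_2(x_2)+v'$, where $v'$ contains the frequencies with $\theta_1\theta_2\ne0$. With normalized Fourier coefficients, Parseval's identity gives

$$\langle\det(I+D_h^2v)\rangle-1=h^{-4}\sum_\theta|\hat v(\theta)|^2\big[(2-2\cos\theta_1)(2-2\cos\theta_2)-\sin^2\theta_1\sin^2\theta_2\big].$$

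The bracket is positive when $\theta_1\theta_2\ne0$ and vanishes otherwise. Since $\langle f\rangle=1$, convergence of the determinants to $f$ would force $v'\to0$. With $p_i=1+D_{ii}v_i$, we would then have

$$\big(p_1(x_1)+o(1)\big)\big(p_2(x_2)+o(1)\big)\to f.$$

Each $p_i$ has mean one, so $\|p_i\|\ge1$. Evaluating where both $|p_1|$ and $|p_2|$ are maximal shows that both stay bounded. A convergent subsequence would express $f$ on the grid as a product of a function of $x_1$ and a function of $x_2$. This is impossible, because the matrix of its values has rank two for $M\ge2$.

(b) Since $\langle f\rangle=1$, the equation $1+D_{11}v^*=f$ has an even solution $v^*(x_1)$. The adjugate of $I+D_h^2v^*$ is $\operatorname{diag}(1,f,\dots,f)$. Its weighted mean is $\operatorname{diag}(1,\bar f,\dots,\bar f)$, where $\bar f=\langle f^2\rangle=1+\vartheta^2/2$ for $M\ge2$.

The residual vanishes at $v^*$, so the derivative of (14) there is $I-\tau^{-1}\bar{\mathcal K}^{-1}\mathcal K$, where

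$$\mathcal K=-D_{11}-f\sum_{i\ge2}D_{ii},\qquad\bar{\mathcal K}=-D_{11}-\bar f\sum_{i\ge2}D_{ii}.$$

Both operators are symmetric and positive definite on even functions of mean zero.

For a smooth even $\psi$ and an integer $k\ge1$, the quotient of their quadratic forms at $\psi(x_1)\cos(k\pi x_2)$ tends, as $h\to0$, to

$$\frac{\int\psi'^2+k^2\pi^2\int f\psi^2}{\int\psi'^2+k^2\pi^2\bar f\int\psi^2}.$$

Concentrating $\psi$ near $0$ or near $1$, and then taking $k$ large, brings this arbitrarily close to $(1\pm\vartheta)/\bar f$. The extreme eigenvalues of $\bar{\mathcal K}^{-1}\mathcal K$ therefore satisfy $\lambda_+/\lambda_-\ge\frac{1+\vartheta}{1-\vartheta}-o(1)$. For every $\tau>0$,

$$\max_\pm\Big|1-\frac{\lambda_\pm}{\tau}\Big|\ge\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\ge\vartheta-o(1).\qquad\square$$
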